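# Two More Variables Make Referring Expressions Short

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much expressive power must be added to a logic before its referring expressions become short. Fix a finite relational vocabulary and $k\ge2$. We prove that if a subset of an $n$-element model can be described in $k$-variable first-order logic, by a formula of any size, then it has a description with $k+2$ variables and size $O(n^k)$. The description uses no sharing of subformulas and is computed in polynomial time. The same holds for the logics with counting quantifiers. Without counting, one extra variable already gives quasi-polynomial size. For targets describable in $\mathcal{EL}$, in $\mathcal{ALC}$ or in two-variable first-order logic, three variables give size $n(\log n)^{O(1)}$, while two variables may require size $2^{\Omega(n)}$.

## 1 Generating short referring expressions

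A referring expression (RE) for a target in a finite relational model is a formula that holds of the target and of nothing else. A useful RE is easy to find, easy to evaluate, and short. The languages usually considered do not guarantee all three.

Areces, Figueira and Gorín (2010) exposed this tension by making the language a parameter of the generation problem (GRE). The subgraphs of Krahmer et al. (2003) give REs of polynomial size, but they use unboundedly many variables, and checking them is a subgraph isomorphism problem. For the description logics $\mathcal{EL}$ and $\mathcal{ALC}$, proposed by Areces et al. (2008), generation takes polynomial time, but only if the output may share subformulas. Areces, Figueira and Gorín conjectured that written-out $\mathcal{EL}$-REs have no polynomial bound, and asked how size depends on expressive power.

The answers since then have mostly been lower bounds. Figueira and Gorín (2010) proved that shortest modal descriptions can be exponentially long. Vinall-Smeeth (2024) proved, for each $k\ge3$, that separating two $n$-element structures with $k$ variables can require $2^{\Omega(n)}$ quantifiers. He also gave particular sentences that one more variable shortens exponentially, as Grohe and Schweikardt (2005) had done on linear orders.

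In this article we show that two more variables remove the blow-up *in every model*. Table 1 lists the results, where $\mathcal{FL}^k$ is first-order logic with $k$ variables and $\mathcal C^k$ is its extension by counting. Formulas with a fixed number of variables are evaluated in polynomial time (Vardi, 1995), so our polynomial-size REs meet all three requirements.

| Target has an RE in | $k$ variables, worst case | $k+1$ variables | $k+2$ variables |
|---|---|---|---|
| $\mathcal{EL}$, $\mathcal{ALC}$, $\mathcal{FL}^2$ $(k=2)$ | $2^{\Omega(n)}$ | $n(\log n)^{O(1)}$ | $n(\log n)^{O(1)}$ |
| $\mathcal{FL}^k$, $k\ge3$ | $2^{\Omega(n)}$ | $2^{O(\log^k n)}$ | $O(n^k)$ |
| $\mathcal C^k$, $k\ge2$ | $2^{\Omega(n)}$ if $k\ge3$ | open | $O(n^k)$ |

*Table 1: Size of REs over a fixed vocabulary. Only the last row allows counting. The lower bounds for $k\ge3$ use a $k$-ary relation, and the one without counting is essentially Vinall-Smeeth's.*

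The result also applies outside GRE. Every graph identified by the $j$-dimensional Weisfeiler–Leman algorithm is defined by a counting sentence of polynomial size with $j+3$ variables. Moreover, no superpolynomial lower bound on the size of sentences separating two $k$-variable-distinguishable structures can survive two extra variables. Tree-like resolution behaves differently: there, such bounds can survive a constant-factor increase in width (de Rezende et al., 2024).

We build on two classical ideas. Quantifiers and equality tests can merge several occurrences of a subformula into one (Stockmeyer and Meyer, 1973; Immerman, 1982), so that a relation acts as a memory (Immerman et al., 2001). Also, the $k$-variable types of a model can be ordered by an inductive definition (Abiteboul and Vianu, 1995; Dawar et al., 1995; Otto, 1997). Together these lead to polynomial size with $O(k)$ variables, a consequence we do not claim as new. But an order on types compares two tuples, so this route roughly doubles the number of variables at best. Our contribution is to make the overhead an absolute constant, by storing the types without comparing two arbitrary tuples.

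In §2 we fix the languages and two basic tools. We treat two extra variables in §3 and one extra variable in §4. The lower bounds are in §5.

## 2 Measuring variables and size

Fix a finite relational vocabulary and $k\ge2$. Implicit constants may depend on both. Let $\mathcal M=\langle\Delta,\|\cdot\|\rangle$ be a model with $n$ elements. We assume $n>k$, which excludes finitely many models up to isomorphism.

Formulas of $\mathcal{FL}^k$ use equality, $\neg,\wedge,\vee,\exists,\forall$, and at most $k$ variable names, which may be requantified. The logic $\mathcal C^k$ adds the quantifiers $\exists^{\ge r}$. We let $\mathcal L$ stand for $\mathcal{FL}$ or $\mathcal C$. An *$\mathcal L^k$-RE* for $T\subseteq\Delta$ is an $\mathcal L^k$-formula $\varphi(x_1)$ with $\|\varphi\|=T$. The standard translation embeds $\mathcal{ALC}$, and hence its negation-free fragment $\mathcal{EL}$, in $\mathcal{FL}^2$.

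The *size* of a formula is the number of vertices of its syntax tree. A quantifier $\exists^{\ge r}x$ counts once. Writing $r$ in binary would cost our constructions at most a logarithmic factor.

### 2.1 Computing sameness

Put $d=k-1$, $\bar x=x_1\ldots x_d$ and $y=x_k$. Let $I_j$ be the set of $j$-tuples of distinct elements. We write $\bar a[i\mapsto b]$ for $\bar a$ with its $i$th entry replaced by $b$.

Given a partition of $I_d$, the *profile* of $\bar ab\in I_k$ is $(\alpha,C_1,\ldots,C_d)$, where $\alpha$ is the atomic type of $\bar ab$ and $C_i$ is the class of $\bar a[i\mapsto b]$. A *splitter* is a set

$$X_{\tau,r}=\{\bar a\in I_d\mid \bar ab\text{ has profile }\tau\text{ for at least }r\text{ elements }b\notin\bar a\}.$$

Here $1\le r\le n-d$ if $\mathcal L=\mathcal C$, and $r=1$ if $\mathcal L=\mathcal{FL}$. A set *cuts* a class if it contains some but not all of its members. The partition is *stable* if no splitter cuts a class. The next lemma is a form of the usual pebble game argument (Immerman, 1982; Cai et al., 1992; Hella, 1996).

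**Lemma 1.** *Tuples in the same class of a stable partition satisfy the same $\mathcal L^k$-formulas. This also holds for a joint partition of the sets $I_d$ of two finite models with at least $k$ elements each.*

*Proof.* Call a partial isomorphism on at most $k$ points *good* if each restriction of it to at most $d$ points is contained in a map $\bar a\mapsto\bar a'$ between tuples of one class. By stability, these maps are themselves good. We show by induction that good maps preserve formulas.

Only quantifiers need attention. A quantified formula has at most $d$ free variables, so we may assume that the map is some $\bar a\mapsto\bar a'$. Match $a_i$ with $a_i'$, and match $b$ with $b'$ when $\bar ab$ and $\bar a'b'$ have the same profile. By stability every element on either side is matched, and in the counting case the matching contains a bijection. Adding a matched pair gives a good map, so the induction hypothesis applies. ∎

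### 2.2 Formulas as memories

Let $\sigma(z_1,\ldots,z_m)$ use one further variable $w$. We regard the tuples $\bar a\in\Delta^m$ as *cells*, each holding the bit $\sigma(\bar a)$.

A *step at position $i$* is given by a *target* $\gamma(\bar z)$ and a *source* $\theta(\bar z,w)$, both written with the same $m+1$ variables. Simultaneously, each cell $\bar a$ satisfying $\gamma$ receives the disjunction of the cells $\bar a[i\mapsto b]$ with $\theta(\bar a,b)$. The other cells keep their values. A step may use conjunction instead of disjunction. An empty source therefore lets us write either constant.

**Lemma 2.** *A step needs no new variable and adds $O(|\gamma|+|\theta|)$ to the size of $\sigma$.*

*Proof.* Let $\sigma'$ be $\sigma$ with the names $z_i$ and $w$ exchanged everywhere, and let $\eta=(\gamma\wedge\theta)\vee(\neg\gamma\wedge w=z_i)$. The new memory is $\exists w\,(\eta\wedge\sigma')$ or $\forall w\,(\neg\eta\vee\sigma')$. ∎

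Steps are monotone, so we will have to compute each set and its complement separately.

## 3 GRE via local rankings

We will run partition refinement inside a memory with $k+2$ variables. This memory offers only a few $k$-ary relations, whereas the partition may have about $n^{k-1}$ classes. We encode all the classes in one $k$-ary relation, by comparing only tuples that differ in their last entry.

### 3.1 Three registers

Consider programs with registers $D,E,O\subseteq\Delta^k$, initially empty. Tuples with $y=x_1$ are discarded when written to $E$ or $O$. A *guard* is an $\mathcal L^k$-formula of constant size. The instructions are:

- **(a)** On the tuples satisfying a guard, intersect or unite a register with another register or with a guard.
- **(b)** Replace $D$ by $\exists x_iD$ or $\forall x_iD$, where $i\le k$. The result is again a $k$-ary relation, independent of $x_i$.
- **(c)** If $\mathcal L=\mathcal C$, replace $D$ by $\exists^{\ge r}y\,D$, where $1\le r\le n$. This destroys the content of $E$.

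These allow us to clear and copy registers, and to perform the substitution $D[x_i:=x_j]=\exists x_i(x_i=x_j\wedge D)$.

**Lemma 3.** *The content of $D$ after $t\ge1$ instructions is defined in $\mathcal M$ by an $\mathcal L^{k+2}$-formula of size $O(t)$.*

*Proof.* We use a memory $\sigma(\bar x,y,u)$ with further variable $w$. Its layout is:

- $D(\bar a,b)$ is kept in the cell $(\bar a,b,b)$;
- for $b\ne a_1$, $E(\bar a,b)$ is kept in the cell $(\bar a,b,a_1)$;
- for $b\ne a_1$, $O(\bar a,b)$ is kept in *every* cell $(\bar a,b,c)$ with $c\notin\{b,a_1\}$.

Cells of the last kind exist because $n\ge3$. The cells $(\bar a,a_1,c)$ with $c\ne a_1$ are scratch space. All four regions are defined by equalities.

Instruction (a) is a step at position $u$. When $D$ is intersected with $E$ or $O$, a second step clears the affected tuples with $y=x_1$. For $i\le d$, instruction (b) is a step at position $i$ with target $u=y$ and source $\top$.

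To quantify $y$ we use three steps, each for all $\bar a$ and $c$:

1. Copy $(\bar a,c,c)$ to $(\bar a,a_1,c)$.
2. Give $(\bar a,a_1,c)$ the disjunction, or conjunction, of all cells $(\bar a,a_1,c')$.
3. Copy $(\bar a,a_1,c)$ back to $(\bar a,c,c)$.

For (c), replace step 2 as follows. First copy $O(\bar a,b)$ to all $n$ cells $(\bar a,b,c)$, for $b\ne a_1$. Then replace $\sigma$ by $\exists^{\ge r}u\,\sigma$. For $b=a_1$ this performs the required count. For $b\ne a_1$ the count is $0$ or $n$, so $O$ survives.

Finally, $D$ is defined by $\exists u\,(u=y\wedge\sigma)$. ∎

### 3.2 Storing a partition

The tuples in $I_0\cup\cdots\cup I_d$ are the *nodes* of a tree, in which $\bar pa$ is a child of $\bar p$. The nodes in $I_j$ have *level* $j$. Inside a register, a set $X\subseteq I_j$ is represented by all $k$-tuples whose first $j$ entries form a member of $X$.

A *ranking* arranges the children of each node of level below $d$ into a sequence of nonempty blocks. The *rank* of a child is the number of blocks before its own, and its *corank* is the number after. The *name* of a node is the sequence of ranks of its nonempty prefixes. Nodes with the same name form a *class*. The ranking is *uniform* if nodes in one class have equally many blocks of children. All our rankings will be uniform.

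The *code* of a ranking is the $k$-ary relation

$$K=\{(\bar p,a,\ldots,a,b)\mid \bar pa,\ \bar pb\text{ are nodes and }\operatorname{rank}(\bar pb)<\operatorname{rank}(\bar pa)\},$$

where $a$ is repeated to fill the first $d$ positions. Its tuples satisfy $y\ne x_1$, so $K$ fits in $O$. Let the guard $\pi_j$ say that $x_1,\ldots,x_j$ are distinct and $x_j=\cdots=x_d$. Then $K\cap\pi_j$ is the part of $K$ that compares nodes of level $j$.

We next choose an initial ranking, with code $K_0$, and a spare region $Z$ of $O$.

- If $d\ge2$, every node starts with a single block of children. Let $Z$ say that $\bar x\in I_d$ and $y=x_2$.
- If $d=1$, we may assume that the one-class partition is not stable, as otherwise there is nothing to refine. Let $A$ be a splitter that cuts it. The initial blocks are $A$ and $\Delta\setminus A$, and $Z$ says that exactly one of $x_1,y$ is in $A$.

In both cases $K_0$ and $Z$ are guards, $Z$ avoids $y=x_1$, and its projection on $\bar x$ is $I_d$. We will only subdivide blocks, and this never changes $K\cap Z$.

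Our invariant is that *$O$ agrees with $K$ outside $Z$*. We can then intersect $D$ with $K$, using $O$ outside $Z$ and $K_0$ inside. We can also *park* a set $X\subseteq I_j$ by copying it to $O$ on $Z$, and later recover it as $\exists x_{j+1}\cdots\exists x_k\,(O\cap Z)$.

Call $X\subseteq I_j$ *available* if each of $X$ and $I_j\setminus X$ can be loaded into $D$ by $O(n)$ instructions that leave $O$ unchanged. The closure properties below will be nested only $O(k)$ times, so the implicit constant stays bounded.

**Lemma 4.** *For a uniform ranking, all classes are available, and so are the splitters of the partition into level-$d$ classes. Available subsets of $I_j$ are closed under complement in $I_j$, intersection with a level-$j$ class, and passing to the set of parents.*

*Proof.* Let $G_{j,r}$ and $H_{j,r}$ be the sets of level-$j$ nodes of rank at least $r$ and of corank at least $r$, respectively. Both equal $I_j$ for $r=0$, and

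$$G_{j,r+1}=\exists x_{j+1}\cdots\exists x_k\,\big(G_{j,r}[x_j:=y]\cap K\cap\pi_j\big),$$

$$H_{j,r+1}=\big(\exists x_j\cdots\exists x_d\,(H_{j,r}\cap K\cap\pi_j)\big)[y:=x_j].$$

So for $r\le n$ each of these sets is loaded into $D$ by $O(n)$ instructions that change neither $E$ nor $O$.

Let $C$ be the class with name $(r_1,\ldots,r_j)$. By uniformity, the name also determines the coranks $s_1,\ldots,s_j$. If the name of a node begins with $r_1,\ldots,r_{h-1}$, then the rank and corank of its level-$h$ prefix add up to $r_h+s_h$. Considering the first place where a name differs from that of $C$, we get

$$C=\bigcap_{h\le j}(G_{h,r_h}\cap H_{h,s_h}),\qquad I_j\setminus C=I_j\cap\bigcup_{h\le j}(G_{h,r_h+1}\cup H_{h,s_h+1}).\tag{1}$$

To load $X\cap C$ for an available $X$, put $X$ in $E$ and intersect $E$ with the sets in the first equation of (1), one at a time. Then copy $E$ to $D$ and apply $\exists y$, which restores the discarded tuples. For the complement, start from $I_j\setminus X$, use the unions in the second equation, and finish by intersecting with $I_j$. Taking $X=I_j$ shows that classes are available.

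The set of parents of $X$ is $\exists x_jX$. Its complement is $I_{j-1}\cap\forall x_j\big((I_j\setminus X)\cup\neg I_j\big)$. Closure under complement holds by definition.

Finally, let $\tau=(\alpha,C_1,\ldots,C_d)$. The tuples with profile $\tau$ form the set $\alpha\cap\bigcap_iC_i[x_i:=y]$. We accumulate it in $E$ using (1), applying the substitution to each $G$ or $H$ while it is in $D$. Copying it to $D$ and applying $\exists^{\ge r}y$ gives $X_{\tau,r}$.

Dually, we accumulate the members of $I_k$ whose profile is not $\tau$. Applying $\exists^{\ge n-d-r+1}y$ gives $I_d\setminus X_{\tau,r}$. Without counting we have $r=1$, and for this last operation we instead unite with $\neg I_k$, apply $\forall y$ and intersect with $I_d$. ∎

### 3.3 Refining the partition

A splitter may cut a class without separating any two siblings, and a ranking cannot record such a cut. In that case we find another cut closer to the root.

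**Lemma 5.** *If the level-$d$ classes of a uniform ranking are not stable, then some class $B$ is a disjoint union of available sets $X,Y$ such that every parent of a node in $B$ has children in both $X$ and $Y$.*

*Proof.* By Lemma 4, some level-$d$ class $B$ is divided into nonempty available sets $X,Y$. By uniformity, the parents of the nodes in $B$ form a whole class $B^-$. If $X$ and $Y$ both have $B^-$ as their set of parents, we are done. Otherwise one of these parent sets is a nonempty proper subset of $B^-$. It and its complement in $B^-$ are available, and we repeat the argument with $B^-$. The process stops at level $1$ at the latest, since $I_0$ is a singleton. ∎

Algorithm 1 inspects the model and emits a program.

> **Algorithm 1: Compiling a stable partition**
>
> Start with the initial ranking and emit $O:=K_0$. While the level-$d$ classes are not stable:
>
> 1. Find $B,X,Y$ as in Lemma 5. Let $j$ be their level.
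> 2. Divide each block inside $B$ into its $Y$-part followed by its $X$-part.
> 3. Emit instructions that load and park $X$, put $Y[x_j:=y]$ in $E$, recover $X$, and add $X\cap E\cap\pi_j$ to $O$.

The tuples added in line 3 are exactly the new comparisons made in line 2, so the invariant on $O$ is maintained.

Uniformity is maintained too. Every node of $B^-$ has its block of one fixed rank divided in two, and no other block changes. By induction on the level, two nodes have the same new name exactly when they had the same old name and their level-$j$ prefixes, if they lie in $B$, lie in the same part. Thus the new classes refine the old ones. The number of blocks grows by one on $B^-$ and is unchanged elsewhere, so it is constant on each new class.

Every node has descendants at level $d$, so each round increases the number of level-$d$ classes. Hence there are at most $n^d$ rounds, each emitting $O(n)$ instructions.

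**Theorem 6.** *Fix the vocabulary and $k\ge2$, and let $\mathcal L\in\{\mathcal{FL},\mathcal C\}$. If $T$ has an $\mathcal L^k$-RE in an $n$-element model $\mathcal M$, then it has an $\mathcal L^{k+2}$-RE of size $O(n^k)$, computable from $\mathcal M$ and $T$ in polynomial time.*

*Proof.* Run Algorithm 1. Two elements in one level-1 class have descendants in a common level-$d$ class, obtained by repeatedly taking a child of rank $0$. By Lemma 1 they satisfy the same $\mathcal L^k$-formulas. So $T$ is a union of at most $n$ level-1 classes.

Clear $O$ on $Z$, accumulate these classes there, and recover the result in $D$. This takes $O(n^2)$ instructions. The whole program has $O(n^k)$ instructions, and Lemma 3 gives the formula. The construction handles polynomially many subsets of $\Delta^k$ and formulas of polynomial size, so it takes polynomial time. ∎

The same program describes the model as a whole.

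**Corollary 7.** *With the vocabulary and $k\ge2$ fixed, every $n$-element model $\mathcal M$ satisfies an $\mathcal L^{k+2}$-sentence of size $O(n^{3k})$ whose finite models all agree with $\mathcal M$ on every $\mathcal L^k$-sentence.*

*Proof.* Each final level-$d$ class $C$ has a formula $\chi_C(\bar x)$ of size $O(n^k)$. Our sentence says that:

- there are at least $k$ elements;
- the formulas $\chi_C$ define nonempty sets that partition $I_d$;
- the extensions of each tuple satisfying $\chi_C$ have the same set of profiles as those of the members of $C$ in $\mathcal M$, and in the counting case the same multiplicities.

There are at most $n^d$ classes, each with at most $n$ profiles. So $O(n^{2d})$ copies of the $\chi_C$, with permuted variable names, suffice. Any finite model of the sentence has a joint stable partition with $\mathcal M$, and Lemma 1 applies. ∎

This gives the two consequences stated in §1, since the $j$-dimensional Weisfeiler–Leman algorithm corresponds to $\mathcal C^{j+1}$ (Cai et al., 1992).

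For counting, the exponent in Corollary 7 must grow linearly with $k$. Indeed, for $k\ge5$ there are pairs of $n$-vertex graphs that are distinguishable in $\mathcal C^k$ but require quantifier depth $\Omega(n^{(k-1)/4})$ in $\mathcal C^{k+2}$ (de Rezende et al., 2024, Theorem 2.2).

## 4 GRE via addresses

In this section $\mathcal L=\mathcal{FL}$ and we have only $k+1$ variables. The memory is a single $k$-ary relation, and equalities no longer divide it into enough regions. We therefore use sets that have already been described as addresses.

An *$\ell$-address system* for $R\subseteq I_d$ is a list of formulas $\mathit{ad}_1(\bar x,y),\ldots,\mathit{ad}_\ell(\bar x,y)$. For each $\bar a\in R$ they must partition the elements outside $\bar a$ into $\ell$ nonempty sets. For all other $\bar a$ they must be false. For $N\ge2$, put $\ell(N)=4\lceil\log_2N\rceil+6$.

**Lemma 8.** *Let $P$ be a partition of $I_d$ and $R$ a union of its classes. Suppose that the classes of $P$ and an $\ell(N)$-address system for $R$ are given by $\mathcal{FL}^{k+1}$-formulas of size at most $s$. Let $P'$ have at most $N$ classes and arise from $P$ by repeatedly cutting a class inside $R$ with a splitter of the current partition. Then every union of classes of $P'$ has an $\mathcal{FL}^{k+1}$-formula of size $O(sN\log N)$.*

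*Proof.* We use a memory $\sigma(\bar x,y)$. For $\bar a\in I_d$, call the cell $(\bar a,a_i)$ its *$i$th port*. For $\bar a\in R$, the cells $(\bar a,b)$ satisfying $\mathit{ad}_h$ form its *$h$th slot*. A slot stores a bit by having that value in all its cells.

One step at position $y$ sets a given slot or port, for all $\bar a\in R$ at once, to a constant or to the conjunction or disjunction of the cells in one or two slots. Every step below costs $O(s)$.

Let $\lambda=\lceil\log_2N\rceil$, and give the classes inside $R$ distinct $\lambda$-bit numbers. Divide the slots into an *active* and an *idle* bank of $2\lambda+3$ slots each. The active bank of $\bar a$ stores the number of its class, the complement of each bit of that number, and three working bits. Initialization takes $O(\lambda)$ steps per class of $P$. Membership in a class is a conjunction of $\lambda$ stored bits and non-membership is a disjunction of $\lambda$ stored bits. Either is computed in a working bit by $O(\lambda)$ steps.

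Suppose that $B\subseteq R$ is cut by $X_{\tau,1}$, where $\tau=(\alpha,C_1,\ldots,C_d)$. First make the $i$th port of every $\bar a\in I_d$ say whether $\bar a\in C_i$. If $C_i\subseteq R$, clear these ports and use the stored numbers. Otherwise $C_i$ is a class of $P$, and we use its formula. Now clear a working bit $f$, and treat each idle slot as follows.

1. Write $\alpha(\bar a,b)$ in each of its cells $(\bar a,b)$.
2. For $i=1,\ldots,d$, conjoin each such cell with $(\bar a[i\mapsto b],b)$, which is the $i$th port of $\bar a[i\mapsto b]$. This is a step at position $i$ with source $w=x_i\vee w=y$.
3. Replace $f$ by its disjunction with all cells of the slot.

Then copy the active bank to the idle one, exchange their roles, and treat the newly idle slots in the same way. Every $b\notin\bar a$ has now been examined, so $f$ says whether $\bar a\in X_{\tau,1}$. Conjoin $f$ with membership in $B$. The dual computation puts the negation of $f$ in another working bit $g$.

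We give $B\cap X_{\tau,1}$ an unused number. Stored bits that must become $1$ are disjoined with $f$, and those that must become $0$ are conjoined with $g$. The entire cut takes $O(\lambda)$ steps, and there are fewer than $N$ cuts.

At the end, accumulate the desired classes inside $R$ in a slot $h$, using $O(N\lambda)$ steps. Take the disjunction of $\exists y(\mathit{ad}_h\wedge\sigma)$ with the formulas of the desired classes outside $R$. ∎

For $k=2$, a few described classes provide the addresses needed to describe exponentially many more.

**Theorem 9.** *Over a fixed vocabulary, every target with an $\mathcal{FL}^2$-RE in an $n$-element model has an $\mathcal{FL}^3$-RE of size $n(\log n)^{O(1)}$, computable in polynomial time. This includes all targets with an $\mathcal{EL}$-RE or an $\mathcal{ALC}$-RE.*

*Proof.* Start from $P_1=\{\Delta\}$ and cut one class at a time, obtaining $P_2,P_3,\ldots$ Let the sequence be constant once it is stable. By Lemma 1, the target is a union of classes of $P_n$.

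A new class has the form $B(x_1)\wedge\exists y(\alpha\wedge C(y))$, or the same with the second conjunct negated. Hence the classes of $P_t$ have formulas of size $O(2^t)$. Moreover, a partition with $2\ell$ classes yields an $\ell$-address system for $\Delta$: group the classes in pairs, and let $\mathit{ad}_h$ say that $y\ne x_1$ and $y$ lies in the $h$th pair.

Put $N_1=2\ell(n)$ and $N_0=2\ell(N_1)$. We may assume that $n$ is large, so $N_0\le N_1\le n$. Since $N_0=O(\log\log n)$, the classes of $P_{N_0}$ have formulas of polylogarithmic size. By Lemma 8 with $N=N_1=O(\log n)$, so do the classes of $P_{N_1}$. A second application, with $N=n$, describes the target in size $n(\log n)^{O(1)}$. An application is omitted if its starting partition is already stable. All stages take polynomial time. ∎

For larger $k$ there may be many classes of tuples but few classes of elements. Addresses must then be chosen relative to a prefix of the tuple, and some tuples may have none.

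**Theorem 10.** *Fix the vocabulary and $k\ge2$. Every target with an $\mathcal{FL}^k$-RE in an $n$-element model has an $\mathcal{FL}^{k+1}$-RE of size $2^{O(\log^kn)}$.*

*Proof.* We *complete* a partition $P$ of $I_d$ to all levels of the tree of §3.2. The type of a level-$d$ node is its class in $P$, and the type of any other node is the set of types of its children. Two nodes of one level belong to the same completed class if their corresponding prefixes, including the nodes themselves, have equal types. Completion has three properties.

1. Nodes in one class have children in exactly the same classes.
2. Formula sizes grow by a factor $n^{O(1)}$, with no new variables. Indeed, a type is described by listing the at most $n$ types of children and saying that there are no others.
3. If $P'$ refines level $d$ of the completion of $P$, then the completion of $P'$ refines that of $P$ at every level. Indeed, nodes with equal $P'$-types have descendants in a common class of $P'$.

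Put $\ell=\ell(n^d)$ and $h=k\ell$. A node is *wide* if its children lie in at least $h$ classes, and *poor* if none of its proper prefixes is wide. Let $R$ be the set of level-$d$ nodes that are not poor.

For each class of wide nodes, divide its child classes into $\ell$ groups of at least $k$ classes. If $\bar a\in R$ has shortest wide prefix $\bar p$, let $\mathit{ad}_i(\bar a,b)$ say that $b\notin\bar a$ and $\bar pb$ lies in the $i$th group. As $k>d$, such a $b$ exists. This is an address system for $R$, and its formulas are at most $n^{O(1)}$ times as large as those of the classes.

We start from the one-class partition and work in phases. A phase completes the current partition, determines $R$, and cuts level-$d$ classes inside $R$ for as long as possible, using Lemma 8. If the result is stable we stop. Otherwise a splitter cuts a poor class. We make that single cut, writing its formula directly from the definition, and begin a new phase. Each phase multiplies sizes by $n^{O(1)}$.

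It remains to count the phases. Let $m_j$ be the number of distinct subsets of $I_j$ that are poor classes of some phase's completion. Then $m_0=1$, and the parent class of a poor class is poor and not wide.

Fix such a parent class $X$ and a node $\bar p\in X$, and consider the phases in which $X$ is a class and is not wide. Their classes partition the children of $\bar p$. These partitions form a refinement chain and have fewer than $h$ parts each, so fewer than $2h$ distinct parts occur.

Each part determines its child class. Otherwise some class $Y$ and a later class $Y'\subsetneq Y$ would contain the same children of $\bar p$. But another class inside $Y$ would then be a child class of $X$ in the later phase, and by property 1 it would contain a child of $\bar p$, a contradiction. Therefore $m_j\le2h\,m_{j-1}$.

Every phase but the last permanently divides a poor level-$d$ class. So there are at most $(2h)^d+1=O(\log^{k-1}n)$ phases, and the final classes have formulas of size $2^{O(\log^kn)}$. By Lemma 1, $\{\bar a\in I_d\mid a_1\in T\}$ is a union of them, where $T$ is the target. Existentially quantifying $x_2,\ldots,x_d$ gives the RE. ∎

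## 5 On the need for an extra variable

In this section we read $\forall$ as $\neg\exists\neg$. A formula is *quantified* if it begins with a quantifier. Its *components* are the maximal quantified subformula occurrences in its body. The body is a Boolean combination of atoms and components.

### 5.1 Two variables

Figueira and Gorín (2010) showed that modal descriptions can be exponential. We show that passing to all of $\mathcal{FL}^2$, with its equality, inverse relations and negated relations, does not help. So the number three in Theorem 9 is optimal.

**Theorem 11.** *For each $m\ge1$ there is a model with $16m+6$ elements, one binary relation and two unary relations, in which some element has an $\mathcal{EL}$-RE but no $\mathcal{FL}^2$-RE with fewer than $2^{m-1}$ quantifiers.*

*Proof.* Let $c,e$ range over $\{0,1\}$. Take elements $a_i^c$ for $0\le i\le m$, and $b^e_{i,0},b^e_{i,1},b^e_{i,*}$ for $0\le i<m$. The $r$-edges are

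$$b^e_{i,c}\to a_i^c,\qquad b^e_{i,*}\to a_i^0,\ a_i^1,\qquad a^c_{i+1}\to b^e_{i,0},\ b^e_{i,1},\ b^c_{i,*}.$$

The unary relation $p_e$ holds of $a_0^e$ and of all the $b^e$. The model consists of two disjoint copies of this graph and two more elements $t^0,t^1$, where $t^c$ has an edge to both copies of $a_m^c$. Exchanging the copies is an automorphism.

Define

$$\varphi_0^c=p_c,\qquad \varphi^c_{i+1}=\exists r.(p_c\wedge\exists r.\varphi_i^0\wedge\exists r.\varphi_i^1).$$

By induction, $\varphi_i^c$ holds at $a_i^c$ and fails at $a_i^{1-c}$. Only $t^0$ and $t^1$ start paths of length $2m+1$. So $\exists r.\varphi_m^0$ is an $\mathcal{EL}$-RE for $t^0$.

Group the elements into *layers*: $A_i$ contains the four $a_i$ and has height $2i$; $B_i^e$ contains the six $b_i^e$ and has height $2i+1$; and $\{t^0,t^1\}$ has height $2m+1$. The *link* from $u$ to $v$ is one of *equal*, *forward edge*, *backward edge* and *none*. Inspection gives two facts.

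- **(R)** Elements of one layer have the same set of links to any given layer.
- **(N)** The link from $u$ to some copy of $v$ is *none*, provided that $v\notin\{t^0,t^1\}$ and that we do not have both $u\in\{t^0,t^1\}$ and $v\in A_m$.

A quantified $\mathcal{FL}^2$-formula has at most one free variable, and so defines a set. Say that it *sees $i$* if it is not constant on some layer of height at least $2i$.

Let $1\le i<m$. We claim that if a quantified $\psi$ does not contain two disjoint quantified subformulas that see $i$, then:

1. $\psi$ does not see $i+1$;
2. for each $e$, the value of $\psi$ at $b^e_{i,*}$ equals its value at $b^e_{i,0}$ or at $b^e_{i,1}$.

We argue by induction. Let $\psi(x)=\exists y\,\beta$. Its components satisfy 1 and 2, and at most one of them, $\chi$, sees $i$. If none does, take $\chi=\top$. The *colour* of an element is the list of values there of $p_0,p_1$ and the components. The value $\beta(u,v)$ depends only on the two colours and the link. Colours are constant on layers of height at least $2i+2$, and on each of $A_i,B_i^0,B_i^1$ they are determined by $\chi$.

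For 1, let $u$ range over a layer of height at least $2i+2$. We check that the set of pairs (link to $v$, colour of $v$) does not depend on $u$. For $v$ of height at least $2i+2$, this is (R). For lower $v$, the link *none* reaches every colour by (N). The only other links go from $A_{i+1}$ to $B_i^e$. By 2 for $\chi$, they reach exactly the colours of $b^e_{i,0}$ and $b^e_{i,1}$.

For 2, let $u$ range over $B_i^e$. If $y$ is not free in $\chi$, then (R) and (N) show that $\psi(u)$ is a function of $\chi(u)$, so $\psi$ inherits 2. Otherwise there are a constant $\kappa$ and Boolean functions $f,g$ with

$$\psi(u)\iff\kappa\ \vee\ f(\chi(u))\ \vee\ \exists v\,\big(u\to v\wedge g(\chi(v))\big).$$

Here $\kappa$ accounts for the links *none* and *backward edge*. If $\kappa$ is true, $\psi$ is constant on the layer. The last disjunct holds at $b^e_{i,*}$ exactly when it holds at $b^e_{i,0}$ or $b^e_{i,1}$, and then 2 follows. In the remaining case $\psi=f(\chi)$ on the layer, and 2 is inherited. This proves the claim.

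A quantified formula that sees $m$ therefore has at least $2^{m-1}$ quantifiers. Any RE for $t^0$ contains such a formula, because $t^0$ and $t^1$ satisfy the same atoms. ∎

### 5.2 More variables, with counting

We now extend the exponential lower bound of Vinall-Smeeth (2024) to counting. Like his models, ours encode linear equations.

**Theorem 12.** *For each $k\ge3$ there are arbitrarily large models, over a fixed vocabulary of maximum arity $k$, in which some element has an $\mathcal{FL}^k$-RE but every $\mathcal C^k$-RE for it has size $2^{\Omega(n)}$.*

*Proof.* Fix a prime $q\ge2k$. Take disjoint sets $V_0,\ldots,V_m$ of $d$ *sites* each, and $V_{m+1}=\{*\}$. The sites in $V_i$ have *height* $i$. The domain contains a copy of $\mathbb F_q$, called a *fibre*, for each site. Thus $n=\Theta(m)$. A *translation* adds to each fibre a constant of its own.

Choose $t_v\in\mathbb F_q$ for $v\ne*$, distinct within any two consecutive heights. Let $\Gamma$ be the group of translations that add $f(t_v)$ at $v$ and $0$ at $*$, where $f$ is a polynomial of degree at most $d-2$. Write $\Gamma_W\subseteq\mathbb F_q^W$ for its restriction to a set $W$ of sites. Within two consecutive heights up to $m$, any $d-1$ coordinates can be prescribed freely and determine the rest.

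A *joint* is a set $W=V_i\cup\{v\}$ with $v\in V_{i+1}$. For each joint, choose a hyperplane $Q_W\supseteq\Gamma_W$ whose equation has all $k$ coefficients nonzero. This is possible:

- For $i<m$, the equations valid on $\Gamma_W$ form a two-dimensional space, with $q+1>k$ lines. Each coefficient vanishes on only one line, since no nonzero vector of $\Gamma_W$ is supported on a single site.
- For $i=m$, take $c_*=\rho(\bar c)$, where $\rho=0$ defines $\Gamma_{V_m}$. The coefficients of $\rho$ are nonzero for the same reason.

Order the sites linearly. The model has the induced preorder on elements, a $d$-ary relation containing the tuples of $\Gamma_{V_0}$, and a $k$-ary relation $Q$ containing the tuples of all the $Q_W$. Tuples are listed in site order. The group $\Gamma$ acts by automorphisms. The target is $0$ in the fibre of $*$.

*The target has an $\mathcal{FL}^k$-RE.* Each fibre is definable from the preorder. Suppose that $\Gamma_{V_i}$ is definable, with $i<m$. For a joint $W=V_i\cup\{v\}$, the hyperplanes $\Gamma_{V_i}\times\mathbb F_q$ and $Q_W$ are distinct, so their intersection is $\Gamma_W$.

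We define $\Gamma_U$ for all $d$-element sets $U\subseteq V_i\cup V_{i+1}$, by induction on $|U\cap V_{i+1}|$. If this number is at most one, project some $\Gamma_W$. Otherwise take distinct $v,v'\in U\cap V_{i+1}$ and $u\in V_i\setminus U$. The sets $U-v+u$ and $U-v'+u$ share $d-1$ sites, so the conjunction of their relations defines $\Gamma_{U+u}$, which we project. This reaches $\Gamma_{V_{i+1}}$, and eventually $\Gamma_{V_m}$. The last joint then defines the target.

*The lower bound.* Regard a quantified $\mathcal C^k$-formula as a formula in the $d$ variables other than the one it binds. Call it *blind at $i$* if:

- **(a)** it is invariant under translations that move only fibres of height greater than $i$;
- **(b)** on assignments using only heights at least $i$, it is invariant under all translations.

Given (a), it suffices to check (b) on assignments that occupy all $d$ sites of $V_i$. On fewer sites of $V_i$, any translation agrees with a member of $\Gamma$.

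Let $0\le i<m$ and $\psi=\exists^{\ge r}y\,\beta$. Suppose that all components of $\psi$ are blind at $i+1$, and all but at most one are blind at $i$. We claim that $\psi$ is blind at $i+1$. Let $N_u(\bar a)$ count the elements $b$ in the fibre of $u$ with $\beta(\bar a,b)$. We prove the required invariance for each $N_u$.

First suppose that the sites of $\bar a$ together with $u$ form a joint, all of height at least $i+1$. By (b), the components are constant as the $k$ values vary in their fibres. The only atom that varies is $Q$, and it holds for exactly one $b$. So $N_u$ is invariant under all translations. From now on we exclude this case.

For (a), a translation above height $i+1$ now preserves all atoms and components of $\beta$. Hence it preserves $N_u$.

For (b), let $\bar a$ occupy $V_{i+1}$. Since $d\ge2$, neither $Q$ nor the relation $\Gamma_{V_0}$ can hold among the entries of $\bar ab$, so translations preserve all atoms. If $u$ has height at least $i+1$, they also preserve all components, and we are done.

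Otherwise, consider the component $\chi$ that is not blind at $i$. If it exists and binds a variable other than $y$, call that variable $x$. If it binds $y$, it is constant here by (b) at $i+1$. In that case, or if there is no $\chi$, let $x$ be any variable other than $y$. Translating only the fibre of $x$ preserves $\chi$, and preserves the other components by (a) at $i$. So $N_u$ does not depend on the value of $x$. It is also $\Gamma$-invariant, and $\Gamma$ is transitive on the values of the other $d-1$ variables. Hence $N_u$ is constant, which proves the claim.

Consequently, a minimal quantified formula that is not blind at $i+1$ has two components that are not blind at $i$. A quantified formula that is not blind at $m$ thus has at least $2^m$ quantifiers. Any RE for the target contains one, since it is not invariant under translating the fibre of $*$, while atoms in one variable are. ∎

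## 6 Conclusions

Expressive power plays two roles in GRE: it decides which targets can be described, and how briefly. Measured in variables, the second demands little more than the first. Over a fixed vocabulary, whatever $k$ variables can describe in a finite model, $k+2$ variables describe in polynomial size and time. For $\mathcal{EL}$ and $\mathcal{ALC}$ targets, exactly three first-order variables are needed to guarantee polynomial size.

Our results concern content determination. The formulas have many quantifier alternations, and we make no claim that they are easy to realize in natural language.

The case of exactly one extra variable is not fully settled. For $k\ge3$ we do not know whether the bound of Theorem 10 can be made polynomial. Its proof also does not extend directly to counting, because preserving the memory under $\exists^{\ge r}$ used the second extra variable.
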